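# Conjugate Extended Distributed Learning Automata

Claude

*Autonomous unpublished manuscript*

### Almost Sure Convergence for Every Stochastic Sub-graph Problem

**Abstract.** Mollakhalili Meybodi and Meybodi introduced extended distributed learning automata (eDLA) to find a sub-graph of least expected weight in a stochastic graph. Their main theorem asserts convergence to the optimum with probability close to one when the learning rate is small. We show that this fails for their algorithm, and we prove stronger statements for a modified one. The new algorithm stores one probability per edge, receives one bit per sampled sub-graph, and uses the linear reward-inaction update. For every family of feasible sub-graphs and all bounded weights, it converges to the optimum with probability exactly one, with no tuning. When the optimum is unique, the probability of each other sub-graph follows an exact power law. With a constant learning rate $a$, the failure probability is exponentially small in $1/a$. For spanning trees, and for the bases of any matroid, polynomially many samples suffice. The proofs rest on an exact drift identity for conjugate priors.

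## 1 Introduction

A learning automaton keeps a probability vector on its actions and revises it after each response of a random environment. The best understood rule is linear reward-inaction, $L_{R-I}$. With a small constant learning rate, a single automaton selects the best action with probability close to one [2, 3]. For two actions, Lamberton, Pagès and Tarrès [4] proved that a constant rate fails with positive probability, while the rate $1/(k+1)$ succeeds almost surely. Exact power laws are known for the related two-colour randomly reinforced urn [5].

A single automaton needs one action per feasible solution, which is too many for a graph problem. Distributed learning automata (DLA) place one automaton at each vertex and were designed for shortest paths [6]. The eDLA of [1] extends them to other sub-graphs, such as spanning trees. Theorem 1 of [1] states that the probability of the optimal sub-graph tends to one almost surely. Its proof aims at the weaker claim that this happens with probability close to one for a small learning rate. Both claims are false (Proposition 1).

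The rigorous results closest to ours concern paths. Figueiredo and Garetto [7] show that reinforced walks on a directed graph with deterministic lengths concentrate on shortest paths, with power-law decay of the others. Kious, Mailler and Schapira [8] treat an ant process on series-parallel graphs. Tabular REINFORCE converges almost surely in finite-horizon decision processes [9], which covers paths in acyclic graphs. These arguments use the recursive structure of paths. For a general family, the natural policy with one parameter per edge is log-linear, and its gradient ascent can miss the optimum even for exactly linear rewards [10]. We know of no earlier reward-inaction scheme with one parameter per edge that provably finds the optimum in an arbitrary family, or in the family of spanning trees.

This paper gives such a scheme, the *conjugate eDLA*, and proves the following.

* For every family, it converges to the optimum almost surely. If the optimum is unique, the probability of a sub-graph $S$ at iteration $k$ is asymptotic to $C_Sk^{-\gamma_S}$, with an explicit exponent (Theorem 1).
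* With a constant learning rate $a$, it fails with probability at most $2e^{-c/a}$. For matroids, $1/c$ and the learning time are polynomial (Theorem 2).
* A single run can have both guarantees (Corollary 1).

We assume bounded weights, and we count samples rather than arithmetic operations. For paths in acyclic graphs the scheme is local. In general it has one global sampling step. Methods that estimate the edge weights also have polynomial sample bounds [11], and we do not claim to improve those bounds.

Section 2 gives the background and the counterexample. Section 3 defines the algorithm and Section 4 analyses it. Section 5 treats shortest paths and spanning trees, and Section 6 concludes.

## 2 Stochastic Graphs, Learning Automata and eDLA

### 2.1 Stochastic graph

Let $(V,E)$ be a graph with $m$ edges, and let $\mathcal F$ be any family of subsets of $E$, the *feasible sub-graphs*. We identify a sub-graph with its indicator vector. The weight vectors $w(0),w(1),\dots\in[0,\infty)^E$ are independent and identically distributed, with unknown mean $\bar w$. Weights of different edges may be dependent. A number $M$ is known such that $\langle w(k),S\rangle\le M$ for all $S\in\mathcal F$.

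A sub-graph is *optimal* if it minimizes $\langle\bar w,S\rangle$. Put
$$\rho(x)=1-\langle\bar w,x\rangle/M,\qquad \rho^*=\max_{S\in\mathcal F}\rho(S),\qquad \Delta_S=\rho^*-\rho(S)\in[0,1].$$
We assume that some sub-graph is not optimal, so $\rho^*>0$. We fix $\Delta>0$ with $\Delta_S\ge\Delta$ for every non-optimal $S$.

### 2.2 Learning automata

We write $\beta=1$ for a reward and $\beta=0$ for a penalty. If an automaton with probability vector $p$ takes action $i$, the $L_{R-I}$ rule with learning rate $a$ replaces $p$ by $p+a\beta(\mathbf e_i-p)$.

### 2.3 eDLA and the dynamic threshold

In an eDLA, a *fire function* activates the vertex automata in turn, and the edges they choose form a sub-graph. This sub-graph is rewarded if its sampled weight is at most the average of the weights sampled so far. All fired automata then apply $L_{R-I}$.

The proof in [1] needs the optimal sub-graph to have the largest reward probability. That need not hold.

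**Proposition 1.** *There is a shortest path problem on which the probability that the algorithm analysed in [1] converges to the optimal path tends to $0$ as $a\to0$.*

*Proof.* Take two internally disjoint paths, each with initial probability $1/2$. The first has weight $1$ or $9$, each with probability $1/2$. The second has weight $2$ with probability $3/4$ and $18$ otherwise. The means are $5$ and $6$, so the first is optimal.

The average of $k$ sampled weights differs from a number in $[5,6]$ by an average of $k$ bounded martingale differences. Fix $\varepsilon>0$. By Azuma's inequality and a union bound, there is $k_0$, independent of $a$, such that with probability at least $1-\varepsilon$ the threshold stays in $(2,9)$ from time $k_0$ on.

On this event the run agrees, from time $k_0$, with a two-action $L_{R-I}$ automaton whose reward probabilities are $1/2$ and $3/4$. If $a\le1/(4k_0)$, that automaton starts with probability at least $1/4$ on the second path. By [4, Theorem 2], it converges to the second path with probability at least $1-18a/(1-a)^2$. ∎

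## 3 Conjugate eDLA

We keep the reward-inaction update and apply it to the vector of edge probabilities. We change the threshold, the fire function and the schedule of learning rates.

### 3.1 The fire function

Let $P$ be the convex hull of $\mathcal F$ and $P^\circ$ its relative interior. Let $L$ be the span of the differences $S-S'$ of members of $\mathcal F$, and let $d=\dim L\le m$. For $\theta\in L$ define
$$\Lambda(\theta)=\log\sum_{S\in\mathcal F}e^{\langle\theta,S\rangle},\qquad p_\theta(S)=e^{\langle\theta,S\rangle-\Lambda(\theta)},\qquad \mu(\theta)=\sum_Sp_\theta(S)\,S .$$
Derivatives are taken in $L$, and $D_u$ is the derivative in direction $u$. The Hessian $H=\nabla^2\Lambda$ is the quadratic form $u\mapsto\operatorname{Var}_{p_\theta}\langle u,S\rangle$. It is positive definite on $L$.

For $x\in P^\circ$ and $N>0$, define a probability measure on $L$ by
$$\pi_{x,N}(d\theta)\ \propto\ \exp\{N(\langle\theta,x\rangle-\Lambda(\theta))\}\,d\theta .$$
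This is the conjugate prior of Diaconis and Ylvisaker [12]. Its density is log-concave. It decays exponentially, because $\Lambda(\theta)-\langle\theta,x\rangle\ge\max_S\langle\theta,S-x\rangle\ge c|\theta|$ for some $c>0$. We write $\pi(f)=\int f\,d\pi$.

The fire function draws $\theta\sim\pi_{x,N}$ and then $S\sim p_\theta$. It therefore selects $S$ with probability
$$q_{x,N}(S)=\pi_{x,N}(p_\theta(S)).$$
By Lemma 1 below, $x_e$ is exactly the probability that edge $e$ is selected.

### 3.2 Solving the optimal sub-graph problem

**Algorithm 1.** The inputs are $x_0\in P^\circ$, a number $N>0$, and the length $K\in\{0,1,\dots,\infty\}$ of a constant-rate phase. Set $N_0=N$. For $k=0,1,\dots$:

1. *Fire.* Draw $S_k\sim q_{x_k,N_k}$.
2. *Evaluate.* Draw a threshold $U_k$ uniformly from $[0,M]$. Set $\beta_k=1$ if $\langle w(k),S_k\rangle\le U_k$, and $\beta_k=0$ otherwise.
3. *Reward or do nothing.* Set $x_{k+1}=x_k+\beta_k(S_k-x_k)/(N_k+1)$.
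4. *Update the rate.* Set $N_{k+1}=N_k$ if $k<K$, and $N_{k+1}=N_k+\beta_k$ otherwise.

The state consists of $m+1$ numbers, and $x_k$ stays in $P^\circ$. No weight is stored or estimated. The random threshold is a standard device, and it makes the reward probability of $S$ equal to $\rho(S)$.

Step 3 is familiar from estimation-of-distribution algorithms, where its link with natural gradient ascent is known [13]. Conjugate priors have also been used in that setting [14]. The new ingredient is Lemma 1(b), which makes the link exact at every step size.

## 4 Asymptotic Behavior of the Conjugate eDLA

Write $\pi_k=\pi_{x_k,N_k}$ and $q_k=q_{x_k,N_k}$. Let $\mathbb E_k$ denote expectation given the history before iteration $k$. At each time the state has finitely many possible values. Let $r$ be the orthogonal projection of $-\bar w/M$ on $L$. Then $\langle r,x-y\rangle=\rho(x)-\rho(y)$ for $x,y\in P$, and
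$$D_r\log p_\theta(S)=\rho(S)-\rho(\mu(\theta)).\tag{1}$$

**Theorem 1.** *Let $\mathcal F$, $x_0\in P^\circ$, $N>0$ and $K<\infty$ be arbitrary. Almost surely, the total $q_k$-probability of the optimal sub-graphs tends to $1$. If the optimal sub-graph $S^*$ is unique, then almost surely, for every $S\in\mathcal F$,*
$$\lim_{k\to\infty}k^{\gamma_S}q_k(S)=C_S\in(0,\infty),\qquad \gamma_S=\frac{\Delta_S}{\rho^*}=\frac{\langle\bar w,S-S^*\rangle}{M-\langle\bar w,S^*\rangle}.$$
*The $C_S$ are random, and $C_{S^*}=1$.*

The proof has four stages. We first compute the drift of $\pi_k$ and of the expected weight. We then prove convergence, identify the time scale, and finally obtain the power law.

**Lemma 1.** *(a) For all $x\in P^\circ$ and $N>0$, we have $\sum_Sq_{x,N}(S)\,S=\pi_{x,N}(\mu)=x$.*

*(b) Let $\pi_k'=\pi_{x_{k+1},\,N_k+\beta_k}$. If $f$ is smooth, and $f$ and $D_rf$ are $\pi_k$-integrable, then*
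$$\mathbb E_k\,\pi_k'(f)=\pi_k(f)+\frac{1}{N_k}\,\pi_k(D_rf).$$

*Proof.* Let $\pi=\pi_{x,N}$ and $u\in L$, and suppose that $f$ and $D_uf$ are $\pi$-integrable. Since $\mu$ is bounded, the product of $f$ and the density of $\pi$ is integrable together with its derivative along $u$. That derivative therefore integrates to zero, which gives
$$\pi(D_uf)=N\,\pi\big(f\,\langle u,\mu-x\rangle\big).\tag{2}$$
Taking $f=1$ proves (a), which is the identity of [12].

For (b), a penalty leaves $\pi_k'=\pi_k$. If $S$ is selected and rewarded, then $(N_k+1)x_{k+1}=N_kx_k+S$, so $\pi_k'=p_\theta(S)\,\pi_k/q_k(S)$. Since $\rho$ is affine, (a) gives
$$\mathbb E_k\pi_k'(f)-\pi_k(f)=\sum_S\rho(S)\big[\pi_k(f\,p_\theta(S))-q_k(S)\pi_k(f)\big]=\pi_k\big(f\,(\rho(\mu)-\rho(x_k))\big).$$
Now apply (2) with $u=r$. ∎

Define the expected gap
$$g_k=\rho^*-\rho(x_k)=\sum_Sq_k(S)\Delta_S .$$
The total probability of the non-optimal sub-graphs lies between $g_k$ and $g_k/\Delta$. The exponential supermartingale in the next lemma follows Norman [2].

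**Lemma 2.** *The processes $g_k$ and $e^{Ng_k}$ are supermartingales, and*
$$\mathbb E_kg_{k+1}\le g_k-\frac{g_k(\Delta-g_k)}{N_k+1}.$$

*Proof.* We have $g_{k+1}-g_k=\xi/(N_k+1)$, where $\xi=\beta_k(\Delta_{S_k}-g_k)\in[-1,1]$. Let $v$ be the variance of $\Delta_S$ under $q_k$. Then
$$\mathbb E_k\xi=\sum_Sq_k(S)(\rho^*-\Delta_S)(\Delta_S-g_k)=-v,\qquad \mathbb E_k\xi^2\le v .$$
Since $\Delta_S^2\ge\Delta\,\Delta_S$, we have $v\ge g_k(\Delta-g_k)$. Finally, put $t=N/(N_k+1)\le1$. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb E_ke^{t\xi}\le1-tv+t^2v\le1$. ∎

To prove Theorem 1 we may condition on the first $K$ iterations, and so assume $K=0$. Then $\pi_{k+1}=\pi_k'$ and
$$N_kx_k=Nx_0+\sum_{j<k}\beta_jS_j,\qquad N_k=N+\sum_{j<k}\beta_j .\tag{3}$$

**Lemma 3.** *Almost surely, $\sum_kg_k/N_k<\infty$ and $g_k\to0$.*

*Proof.* Fix an optimal $S^*$. The function $-\log p_\theta(S^*)$ is nonnegative and grows at most linearly, so $J_k=\pi_k(-\log p_\theta(S^*))$ is finite. By (1) and Lemma 1,
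$$\mathbb E_kJ_{k+1}=J_k-g_k/N_k .$$
Hence $\mathbb E\sum_kg_k/N_k\le J_0$. Since $N_k\le N+k$, it follows that $\liminf g_k=0$. The nonnegative supermartingale $g_k$ converges, so its limit is $0$. ∎

This proves the first assertion of Theorem 1. Put $t_k=\sum_{j<k}1/N_j$.

**Lemma 4.** *Almost surely, $N_k/k\to\rho^*$, and $\rho^*t_k-\log k$ has a finite limit.*

*Proof.* We have $\mathbb E_k\beta_k=\rho^*-g_k\to\rho^*$. The strong law for bounded martingale differences gives $N_k/k\to\rho^*$, and in particular $\sum N_j^{-2}<\infty$. Write
$$\rho^*t_k=\sum_{j<k}\frac{\beta_j}{N_j}-\sum_{j<k}\frac{\beta_j-\mathbb E_j\beta_j}{N_j}+\sum_{j<k}\frac{g_j}{N_j}.$$
The first sum is $\frac1N+\frac1{N+1}+\dots+\frac1{N_k-1}$, which differs from $\log N_k$ by a convergent sequence. The second is a martingale with finite total conditional variance, so it converges. The third converges by Lemma 3. ∎

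**Lemma 5.** *If $S^*$ is the unique optimum, then for each $S\in\mathcal F$ the sequence $e^{\Delta_St_k}q_k(S)$ almost surely has a limit in $(0,\infty)$.*

*Proof.* We begin with a lower bound. Choose $\varepsilon\in(0,N)$ so small that $(Nx_0-\varepsilon S)/(N-\varepsilon)\in P^\circ$. By (3), the point $(N_kx_k-\varepsilon S)/(N_k-\varepsilon)$ lies in $P^\circ$ for every $k$. Thus $f=p_\theta(S)^{-\varepsilon}$ is $\pi_k$-integrable.

By (1), $D_rf\le\varepsilon\Delta_Sf$ and $|D_rf|\le\varepsilon f$. Lemma 1 shows that $e^{-\varepsilon\Delta_St_k}\pi_k(f)$ is a nonnegative supermartingale, so it is almost surely bounded. Jensen's inequality gives $q_k(S)^{-\varepsilon}\le\pi_k(f)$. Therefore
$$\inf_ke^{\Delta_St_k}q_k(S)>0 .\tag{4}$$

Next we prove convergence. Since $q_k(S^*)\to1$ and $\rho^*>0$, the conditional Borel–Cantelli lemma shows that $S^*$ is eventually selected and rewarded. Let $\tau$ be the first time after this happens, and condition on the history up to $\tau$. For $k\ge\tau$ we have $N_k>1$, and (3) shows that
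$$\tilde x_k=x_k+(S-S^*)/N_k\in P^\circ .$$
Hence $X_k=\pi_k(e^{\langle\theta,S-S^*\rangle})$ is finite, and $e^{\langle\theta,S-S^*\rangle}\pi_k=X_k\,\pi_{\tilde x_k,N_k}$.

Lemma 1 gives $\mathbb E_kX_{k+1}=(1-\Delta_S/N_k)X_k$. So $X_k/\prod_{\tau\le j<k}(1-\Delta_S/N_j)$ is a positive martingale and converges. As $\sum N_j^{-2}<\infty$, the sequence $e^{\Delta_St_k}X_k$ has a finite limit.

Finally, $p_\theta(S)=e^{\langle\theta,S-S^*\rangle}p_\theta(S^*)$, so $q_k(S)=X_k\,q_{\tilde x_k,N_k}(S^*)$. By Lemma 1(a),
$$\Delta\big(1-q_{\tilde x_k,N_k}(S^*)\big)\le\rho^*-\rho(\tilde x_k)=g_k+\Delta_S/N_k\to0 .$$
Thus $e^{\Delta_St_k}q_k(S)$ has a finite limit, which is positive by (4). ∎

Lemmas 4 and 5 give the power law and complete the proof of Theorem 1. ∎

**Remark 1.** Theorem 1 is false for $K=\infty$. With two sub-graphs and a constant rate, Algorithm 1 is the classical two-action scheme. If both reward probabilities are positive, it fails with positive probability [4, Corollary 1].

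The next theorem shows that a constant rate is nevertheless reliable and fast. Take
$$(A,B)=(2,\ |\mathcal F|)$$
for a general family. If $\mathcal F$ is the set of bases of a matroid of rank $n$ on $E$, take instead
$$(A,B)=(16n^3m^2,\ nm).$$
In either case put
$$\kappa=48A\max\{B,1/\Delta\},\qquad \ell=\frac1\Delta\log\frac{168B}{\Delta},\qquad T=\left\lceil\frac{\log(168B/\Delta)}{\log(1+\Delta/N)}\right\rceil,\qquad a=\frac1{N+1}.$$
Note that $\ell\ge5/\Delta$, and that $T\le2\ell N+1$ when $N\ge1$.

**Theorem 2.** *Suppose that the optimum $S^*$ is unique, $x_0$ is the average of the members of $\mathcal F$, $N\ge(48\ell)^2d\kappa$, and $K\ge T$. There is an event $\Omega$ with*
$$\mathbb P(\Omega)\ge1-2\exp\Big(-\frac{N}{192\,\ell\kappa}\Big)$$
*such that, for all finite $k$ with $T\le k\le K$,*
$$\mathbb E\big[(1-q_k(S^*))\mathbf 1_\Omega\big]\le\tfrac14(1-a\Delta/2)^{k-T}.$$
*If $K=\infty$, then $q_k(S^*)\to1$ almost surely on $\Omega$, and*
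$$\mathbb E\big[\mathbf 1_\Omega\cdot\#\{k:S_k\ne S^*\}\big]\le3\ell N .$$

The proof has three stages. We construct a potential whose curvature is controlled by $H$. We then bound the cost of holding $N_k$ fixed, that is, of replacing $\pi_k'$ by $\pi_{k+1}$. Finally we combine this bound with Lemmas 1 and 2.

Two bases are *adjacent* if they differ by one exchange. In the matroid case, let $\mathcal N$ be the set of bases adjacent to $S^*$. In the general case, let $\mathcal N=\mathcal F\setminus\{S^*\}$. Define
$$R(\theta)=\sum_{S\in\mathcal N}e^{\langle\theta,S-S^*\rangle}.$$
Then $R(0)\le B$ and $-R\le D_rR\le-\Delta R$.

In the next two lemmas, fix $\theta,u\in L$. Put $y(S)=\langle u,S-\mu(\theta)\rangle$ and $v=\sum_Sp_\theta(S)y(S)^2$, so that $v$ is the value of the form $H(\theta)$ at $u$.

**Lemma 6.** *In the matroid case, for a basis $C$, let $h(C)$ be the maximum of $0$ and the numbers $\langle\theta,C'-C\rangle$ with $C'$ adjacent to $C$. Then*
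$$y(C)^2\le4n^2m\,e^{h(C)}v .$$

*Proof.* Write $h=h(C)$, and let $\theta'$ be $\theta$ with $h$ added on each element of $C$. No single exchange increases the $\theta'$-weight of $C$. Order $E$ by decreasing $\theta'$, placing elements of $C$ first among ties.

No $e\in C$ is spanned by its predecessors. Otherwise some predecessor $f$ would lie outside the span of $C-e$. Then $f\notin C$, the set $C-e+f$ would be a basis, and $\theta'_f>\theta'_e$, a contradiction.

Let $S$ be any basis. For $e\in C$, take the minimal subset of $S$ that spans $e$, and delete from it the predecessors of $e$. Call the result $I(e)$. If $e\in C\cap S$, then $I(e)=\{e\}$.

We check Hall's condition for the sets $I(e)$. Let $X\subseteq C$ and $Y=\bigcup_{e\in X}I(e)$, and let $E_i$ consist of the first $i$ elements of $E$. The quantity
$$\operatorname{rk}(Y\cup E_i)-\operatorname{rk}(E_i)$$
is nonnegative and equals $|Y|$ at $i=0$. It is nonincreasing in $i$ by submodularity. It drops by one at the position of each $e\in X$, since $e$ is spanned by $Y$ together with its predecessors, but not by its predecessors alone. Hence $|Y|\ge|X|$.

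There is therefore a bijection $\sigma:C\to S$ with $\sigma(e)\in I(e)$, and it fixes $C\cap S$. For $e\in C\setminus S$, the set $S^e=S-\sigma(e)+e$ is a basis, and $\theta_{\sigma(e)}\le\theta_e+h$. Thus
$$p_\theta(S)\le e^hp_\theta(S^e),\qquad y(C)-y(S)=\sum_{e\in C\setminus S}\big(y(S^e)-y(S)\big).$$
A given basis equals $S^e$ for at most $nm$ pairs $(S,e)$, so
$$\sum_Sp_\theta(S)\sum_{e\in C\setminus S}y(S^e)^2\le nm\,e^hv .$$
Average the identity for $y(C)-y(S)$ over $S\sim p_\theta$, noting that $y(S)$ has mean zero. The Cauchy–Schwarz inequality gives $|y(C)|\le n\sqrt{me^hv}+n\sqrt v$, which proves the lemma. ∎

**Lemma 7.** *In both cases, $1-p_\theta(S^*)\le R$ and $\nabla^2R\preceq A(1+R)^2H$.*

*Proof.* The value of $\nabla^2R$ at $u$ is
$$Q=\sum_{S\in\mathcal N}e^{\langle\theta,S-S^*\rangle}\big(y(S)-y(S^*)\big)^2 .$$
In the general case $1/p_\theta(S^*)=1+R$, which gives the first claim. Also $y(S^*)^2\le(1+R)v$, so
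$$Q=(1+R)\big(v+y(S^*)^2\big)\le2(1+R)^2v .$$

In the matroid case we use Brualdi's exchange theorem [15]. For every basis $S$, there is a bijection $\sigma:S^*\setminus S\to S\setminus S^*$ such that each $S^*-e+\sigma(e)$ is a basis. Hence $S-S^*$ is a sum of $|S^*\setminus S|$ distinct vectors $S'-S^*$ with $S'\in\mathcal N$. Consequently
$$1/p_\theta(S^*)\le\prod_{S'\in\mathcal N}\big(1+e^{\langle\theta,S'-S^*\rangle}\big)\le e^R,$$
which gives the first claim.

Let $h^*=h(S^*)$, so $e^{h^*}\le1+R$. Take $S\in\mathcal N$ and put $b=\langle\theta,S-S^*\rangle\le h^*$. A basis $C'$ adjacent to $S$ satisfies $|S^*\setminus C'|\le2$, so the same decomposition gives $\langle\theta,C'-S^*\rangle\le2h^*$. Therefore $h(S)\le2h^*-b$. By Lemma 6,
$$e^b\big(y(S)-y(S^*)\big)^2\le8n^2m\,v\,\big(e^{b+h(S)}+e^{b+h^*}\big)\le16n^2m(1+R)^2v .$$
Sum over the at most $nm$ members of $\mathcal N$. ∎

For $0\le k\le T$ define
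$$c_k=\frac{(1+\Delta/N)^k}{7B},\qquad G_k=\frac{c_kR}{1+c_kR}\in(0,1).$$
The choice of $T$ gives $24/\Delta\le c_T\le48/\Delta$.

We bound the derivatives of $G_k$, writing $c=c_k$. The function $z\mapsto z/(1+z)$ is concave, and $(1+R)/(1+cR)\le\max\{1,1/c\}$. By Lemma 7,
$$\nabla^2G_k\preceq\frac{c\,\nabla^2R}{(1+cR)^2}\preceq A\max\{c,1/c\}\,H\preceq\kappa H .\tag{5}$$
The Cauchy–Schwarz inequality gives $\nabla R\,\nabla R^{\mathsf T}\preceq R\,\nabla^2R$. Hence
$$\nabla G_k\nabla G_k^{\mathsf T}\preceq\frac{cR}{(1+cR)^2}\cdot\frac{c\,\nabla^2R}{(1+cR)^2}\preceq\frac\kappa4H .\tag{6}$$

The second stage uses two published inequalities. Consider a probability density proportional to $e^{-\Phi}$ on $\mathbb R^d$, where $\Phi$ is smooth with positive definite Hessian.

* The Brascamp–Lieb inequality [16] states that $\operatorname{Var}f\le\mathbb E\langle\nabla f,(\nabla^2\Phi)^{-1}\nabla f\rangle$ for smooth square-integrable $f$.
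* The varentropy bound of Nguyen and Wang states that $\operatorname{Var}\Phi\le d$; see [17, Theorem 2.3].

**Lemma 8.** *Let $s=N/(48\ell\kappa)$, and let $G=G_k$ with $0\le k\le T$. For $x\in P^\circ$ and $\lambda\ge N$,*
$$\operatorname{Var}_{\pi_{x,\lambda}}G\le\frac\kappa\lambda,\qquad \Big|\frac{\partial}{\partial\lambda}\log\pi_{x,\lambda}(e^{sG})\Big|\le\frac{s}{24\ell}\cdot\frac{\sqrt N}{\lambda^{3/2}} .$$

*Proof.* For $t\in[0,s]$ put
$$\Phi=\lambda\big(\Lambda(\theta)-\langle\theta,x\rangle\big)-tG,\qquad \Psi(\lambda,t)=\log\int_Le^{-\Phi}\,d\theta .$$
Since $t\kappa\le\lambda/2$, (5) gives $\nabla^2\Phi\succeq\lambda H/2$. Under the density proportional to $e^{-\Phi}$, (6) and the Brascamp–Lieb inequality give $\operatorname{Var}G\le\kappa/\lambda$. The case $t=0$ is the first claim.

Exponential decay allows differentiation under the integral, and
$$\partial_\lambda\partial_t\Psi=-\lambda^{-1}\operatorname{Cov}(\Phi+tG,\ G).$$
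Using $\operatorname{Var}\Phi\le d$, we obtain
$$|\partial_\lambda\partial_t\Psi|\le\frac1\lambda\Big(\sqrt{\frac{d\kappa}\lambda}+\frac{s\kappa}\lambda\Big)\le\frac{\sqrt N}{\lambda^{3/2}}\Big(\sqrt{\frac{d\kappa}N}+\frac{s\kappa}N\Big)\le\frac1{24\ell}\cdot\frac{\sqrt N}{\lambda^{3/2}} .$$
Since $\log\pi_{x,\lambda}(e^{sG})=\Psi(\lambda,s)-\Psi(\lambda,0)$, integrating over $t$ proves the second claim. ∎

*Proof of Theorem 2.* Let $k<T$, $\eta=\Delta/N$ and $G=G_{k+1}$. The derivative $D_rG$ is bounded, and $D_rG\le-\Delta G(1-G)$. Hence
$$G+\frac{D_rG}N\le G\big(1-\eta(1-G)\big)\le\frac{G}{1+\eta(1-G)}=G_k .$$
Lemma 1(b) and the inequality $1+z\le e^z$ give
$$\mathbb E_k\pi_k'(e^{sG_{k+1}})\le\pi_k(e^{sG_k}).$$
Passing from $\pi_k'$ to $\pi_{k+1}$ changes $\lambda$ from $N+\beta_k$ to $N$. By Lemma 8, this multiplies the integral of $e^{sG_{k+1}}$ by at most $e^{s/(24\ell N)}$.

It remains to bound the initial value. Since $x_0=\mu(0)$, the strictly convex function $\Lambda(\theta)-\langle\theta,x_0\rangle$ has its minimum at $0$. So $\pi_{x_0,\lambda}$ converges to the point mass at $0$ as $\lambda\to\infty$. Also $G_0(0)\le1/8$. Integrating the bound of Lemma 8 over $[N,\infty)$ gives
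$$\log\pi_0(e^{sG_0})\le\frac s8+\frac{2s}{24\ell}.$$
As $2+T/N\le3\ell$, these estimates yield
$$\log\mathbb E\,\pi_T(e^{sG_T})\le\frac s8+\frac s{24\ell}\Big(2+\frac TN\Big)\le\frac s4 .$$

By the inequalities of Jensen and Markov, $\pi_T(G_T)\le1/2$ with probability at least $1-e^{-s/4}$. On this event, Chebyshev's inequality and Lemma 8 give
$$\pi_T(G_T\ge3/4)\le16\kappa/N\le\Delta/8 .$$
Where $G_T<3/4$, we have $1-p_\theta(S^*)\le R<3/c_T\le\Delta/8$. Therefore $g_T\le1-q_T(S^*)\le\Delta/4$ on this event.

For $k\ge T$ define
$$\Omega_k=\{g_T\le\Delta/4,\ \text{and } g_j<\Delta/2\text{ for }T\le j\le k\},\qquad \Omega=\bigcap_{k\ge T}\Omega_k .$$
The maximal inequality for the supermartingale $e^{Ng_k}$ gives
$$\mathbb P(\Omega^c)\le e^{-s/4}+e^{-N\Delta/4}\le2e^{-s/4},$$
which is the stated bound. For $T\le k<K$, Lemma 2 gives $\mathbb E_kg_{k+1}\le(1-a\Delta/2)g_k$ on $\Omega_k$. By induction, for finite $k$ with $T\le k\le K$,
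$$\mathbb E[g_k\mathbf 1_{\Omega_k}]\le\frac\Delta4(1-a\Delta/2)^{k-T}.\tag{7}$$
Since $1-q_k(S^*)\le g_k/\Delta$, the expectation bound follows.

If $K=\infty$, summing (7) shows that $\sum_k(1-q_k(S^*))<\infty$ almost surely on $\Omega$. The event $\Omega_k$ is determined before $S_k$ is drawn. So the same sum bounds the expected number of non-optimal samples on $\Omega$ by $T+1/(2a\Delta)\le3\ell N$. ∎

**Corollary 1.** *Let $S^*$ and $x_0$ be as in Theorem 2, and let $\varepsilon,\delta\in(0,1)$. Take*
$$N=\max\{(48\ell)^2d\kappa,\ 192\,\ell\kappa\log(4/\delta)\},\qquad K=T+\Big\lceil\frac2{a\Delta}\log\frac1{\varepsilon\delta}\Big\rceil .$$
*Then $q_k(S^*)\to1$ almost surely. With probability at least $1-\delta$, we also have $q_k(S^*)\ge1-\varepsilon$ for all $k\ge K$. For matroids, $K$ is bounded by a polynomial in $m$, $1/\Delta$ and $\log(1/(\varepsilon\delta))$.*

*Proof.* Almost sure convergence is Theorem 1. We have $\mathbb P(\Omega_K^c)\le\delta/2$. By (7) and the maximal inequality for $g_k$,
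$$\mathbb P\big(\Omega_K\cap\{\textstyle\sup_{k\ge K}g_k>\varepsilon\Delta\}\big)\le\delta/4 .$$
Outside these two events, $1-q_k(S^*)\le g_k/\Delta\le\varepsilon$ for all $k\ge K$. ∎

## 5 Applications

### 5.1 Stochastic shortest path

Let $\mathcal F$ be the set of source-to-destination paths of an acyclic directed graph in which every edge lies on such a path. Here the fire function reduces to the walk of an ordinary DLA.

**Proposition 2.** *Put $\nu_e=Nx_e$, and let $\nu_v$ be the sum of $\nu_e$ over the edges leaving $v$. Then*
$$q_{x,N}(S)=\prod_{e\in S}\nu_e/\nu_{\mathrm{tail}(e)} .$$

*Proof.* Let $Z_v$ be the sum of $e^{\langle\theta,S'\rangle}$ over the paths $S'$ from $v$ to the destination. Then $p_\theta$ is the law of the walk with transition probabilities $P_e=e^{\theta_e}Z_{\mathrm{head}(e)}/Z_{\mathrm{tail}(e)}$. Since $x$ is a convex combination of paths, the density of $\pi_{x,N}$ is proportional to $\prod_eP_e^{\nu_e}$.

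The space $L^\perp$ consists of the differences of vertex potentials, and adding such a vector to $\theta$ does not change $P_e$. Choose one reference edge leaving each vertex other than the destination. Modulo $L^\perp$, we may take $\theta$ to vanish on these edges, and the other entries are then linear coordinates on $L$.

The map from these coordinates to the log-odds of each $P_e$ against its reference edge is triangular in a topological order, with unit diagonal. It is therefore a volume-preserving bijection. Hence the transition vectors at the vertices are independent Dirichlet vectors with parameters $\nu_e$. A path visits each vertex at most once, and the formula follows. ∎

With $K=0$, a reward adds $1$ to $\nu_e$ on each edge of the sampled path. So each fired automaton applies $L_{R-I}$ with its own rate $1/(\nu_v+1)$. This case of Theorem 1 is a random-weight counterpart of the acyclic case of [7].

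**Remark 2.** For general families, the dependence on $|\mathcal F|$ in Theorem 2 cannot be removed. Put an optimal direct edge $e$ in parallel with a chain of double edges, let all reward probabilities be at least $1/2$, and take $K=\infty$. Initially $x_e=1/|\mathcal F|$. Until $e$ is selected, every reward multiplies $x_e$ by $1-a$. The probability that $e$ is first selected at time $k$ is thus at most $(1-a/2)^k/|\mathcal F|$. So $e$ is ever selected with probability at most $2/(a|\mathcal F|)$.

### 5.2 Stochastic minimum spanning tree

Spanning trees of a connected graph are the bases of a matroid of rank $|V|-1$. When the optimal tree is unique, Corollary 1 therefore gives both almost sure convergence and a polynomial sample bound.

The function $\Lambda$ is a log-determinant, by the matrix-tree theorem. Given $\theta$, a tree can be drawn by Wilson's algorithm [18], in which each fired vertex picks an incident edge $e$ with probability proportional to $e^{\theta_e}$. The global step is to draw $\theta$ from a log-concave density in at most $m$ dimensions.

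That step need not be exact. Theorem 1 remains true if the law of $S_k$ is within total variation distance $\varepsilon_k$ of $q_k$, where $\sum\varepsilon_k<\infty$. Indeed, from any time $k_0$ the run can be coupled with an exact run from the same state, and the two differ with probability at most $\sum_{k\ge k_0}\varepsilon_k$.

## 6 Conclusion

The convergence claimed in [1] fails for the dynamic threshold. With a uniform threshold and the conjugate fire function, reward-inaction learning finds the optimum of every stochastic sub-graph problem with bounded weights almost surely. When the optimum is unique, the rate is exactly known, and for matroids a constant-rate phase adds a polynomial sample bound. We have not optimized the exponents in that bound. It remains open whether a fully local fire function has the same guarantees for spanning trees.

## References

1. M. R. Mollakhalili Meybodi, M. R. Meybodi. Extended distributed learning automata: a new method for solving stochastic graph optimization problems. arXiv:1308.2772 (2013).
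2. M. F. Norman. On the linear model with two absorbing barriers. *J. Math. Psychol.* 5 (1968).
3. S. Lakshmivarahan, M. A. L. Thathachar. Bounds on the convergence probabilities of learning automata. *IEEE Trans. Syst. Man Cybern.* 6 (1976).
4. D. Lamberton, G. Pagès, P. Tarrès. When can the two-armed bandit algorithm be trusted? *Ann. Appl. Probab.* 14 (2004).
5. C. May, N. Flournoy. Asymptotics in response-adaptive designs generated by a two-color, randomly reinforced urn. *Ann. Statist.* 37 (2009).
6. H. Beigy, M. R. Meybodi. Utilizing distributed learning automata to solve stochastic shortest path problems. *Int. J. Uncertain. Fuzziness Knowl.-Based Syst.* 14 (2006).
7. D. R. Figueiredo, M. Garetto. On the emergence of shortest paths by reinforced random walks. arXiv:1605.02619 (2016).
8. D. Kious, C. Mailler, B. Schapira. Finding geodesics on graphs using reinforcement learning. *Ann. Appl. Probab.* 32 (2022).
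9. S. Robertson et al. REINFORCE converges to optimal policies with any learning rate. *NeurIPS* (2025).
10. J. Mei et al. Ordering-based conditions for global convergence of policy gradient methods. *NeurIPS* (2023); arXiv:2504.02130.
11. Y. Du, Y. Kuroki, W. Chen. Combinatorial pure exploration with full-bandit or partial linear feedback. *AAAI* (2021); arXiv:2006.07905.
12. P. Diaconis, D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.* 7 (1979).
13. Y. Ollivier, L. Arnold, A. Auger, N. Hansen. Information-geometric optimization algorithms: a unifying picture via invariance principles. *J. Mach. Learn. Res.* 18 (2017).
14. M. Gallagher, I. Wood, J. Keith, G. Sofronov. Bayesian inference in estimation of distribution algorithms. *IEEE Congress on Evolutionary Computation* (2007).
15. R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1 (1969).
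16. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22 (1976).
17. M. Fradelizi, M. Madiman, L. Wang. Optimal concentration of information content for log-concave densities. arXiv:1508.04093 (2015).
18. D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC* (1996).
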